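# OPTIMAL RATES IN NONPARAMETRIC REGRESSION WITH A GROWING NUMBER OF CONTINUOUS COVARIATES

Claude

*Autonomous unpublished manuscript*

Suppose that a regression function of $p$ continuous covariates lies in the unit Hölder ball of order $\beta$ for the maximum norm. We show that the minimax mean squared error is of exact order
$$n^{-2\beta/(2\beta+p)}\big/\min(p,\log n)^{\min(2\beta,\ \beta+1)}$$
for every $\beta>0$ and all $p\le\exp(n^{1-\delta})$, with constants free of $n$ and $p$. No covariate is assumed to be irrelevant. The risk therefore stops growing once there are about $\log n$ covariates, and the exponent of the limiting rate has an elbow at $\beta=1$. The rate is attained by an estimate that selects variables. In addition, the covariates can always be ordered so that their importance decays at a rate not depending on $p$.

*AMS subject classifications.* Primary 62G08; secondary 62C20, 41A46.

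*Key words and phrases.* Curse of dimensionality, metric entropy, minimax risk, variable selection.

## 1. Introduction.

This paper determines how the optimal rate in nonparametric regression depends on the number $p$ of covariates. For fixed $p$ and smoothness $\beta$, the rate is $n^{-2\beta/(2\beta+p)}$ (Stone [17]). This expression stays away from zero when $p$ is of order $\log n$, which is the usual statement of the curse of dimensionality. However, it hides a factor depending on $p$, and for such $p$ the hidden factor decides the matter.

Zhang [20], in a study of cross-validated kernel regression, let the number $d$ of fitted covariates vary with $n$. Carrying constants of size $C^d$ through the expansions led to the restriction $d^2=o(\log n)$ and to the conclusion that the curse is inherent. That paper assumed that the covariates come ordered by importance. It also warned against confusing the *number of covariates* with the *model dimension*, the number of parameters needed to describe the model. We start from this warning. If model dimension is measured by metric entropy at a given accuracy, then for a Hölder ball it grows at most logarithmically with the number of continuous covariates. We find its dependence on the accuracy precisely enough to obtain the minimax risk up to constants.

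The known route to large $p$ is to assume sparsity or additivity; see Comminges and Dalalyan [5] and Yang and Tokdar [19]. Without such structure, McDonald [13] studied density estimation in slowly growing dimension. Bizeul and Klartag [4] obtained the rate $\log p/\log n$ for Euclidean Lipschitz functions under Gaussian, uniform and certain other designs, over a range of sample sizes subexponential in $p$.

The closest earlier result is due to Austin [3], who built on Friedgut [7]. It says that a function on the cube which is Lipschitz for the maximum norm is close to a function of boundedly many coordinates. The bare possibility of consistent estimation with large $p$ can be deduced from that theorem, but the rate and the effect of smoothness cannot. On the discrete cube, Eskenazis, Ivanisvili and Streck [6] bounded the entropy of bounded polynomials. Kelman, Kindler, Lifshitz, Minzer and Safra [9] showed that a balanced Boolean function of total influence $K$ is concentrated on $\exp\{O(K\log K)\}$ Fourier coefficients. A loss of $\log K$ in the exponent would cost us a power of $\log\log n$, so we use a different argument.

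Formally, write $\beta=r+\alpha$, where $r$ is an integer and $0<\alpha\le1$. For a function on $[0,1]^p$, let $|D^lm(x)|$ be the supremum of $|D^lm(x)[u_1,\dots,u_l]|$ over vectors with $|u_i|_\infty\le1$. The Hölder ball $\mathcal H_p^\beta$ consists of the $r$ times continuously differentiable functions satisfying
$$|D^lm(x)|\le1\quad(0\le l\le r),\qquad |D^rm(x)-D^rm(y)|\le|x-y|_\infty^\alpha .$$
In this norm the cube has diameter one for every $p$. When $\beta=1$, the last condition says that $\sum_j|\partial_jm(x)|\le1$ almost everywhere. Which covariates contribute to this sum may change with $x$.

Section 2 gives the entropy bounds and the main result, Theorem 3. Section 3 treats the selection and ordering of covariates, and other designs. Section 4 discusses the results and their limits. The longer proofs are in the Appendix.

## 2. The minimax risk.

Throughout, $c$ and $C$ are positive constants which may change from line to line. Unless stated otherwise, they depend only on $\beta$. The symbol $\|\cdot\|$ denotes an $L_2$ norm, under the uniform distribution if no other is named. We write $H(\mathcal A,\varepsilon)$ for the logarithm of the least number of balls of radius $\varepsilon$, centered in $\mathcal A$, that cover $\mathcal A$. A cover with arbitrary centers yields one of this kind at twice the radius.

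We observe $n\ge3$ independent copies of $(X,Y)$, where:

(A) $X$ is uniform on $[0,1]^p$.

(B) $Y=m(X)+\xi$, where $m\in\mathcal H_p^\beta$ and $\xi$ is standard normal and independent of $X$.

Define
$$R(n,p)=\inf_{\hat m}\sup_{m\in\mathcal H^\beta_p}\mathbf E\|\hat m-m\|^2,\qquad \gamma=\min\Big(\beta,\frac{\beta+1}2\Big),\qquad L=\log\Big(e+\frac n{\log 2p}\Big).$$
The following standard lemma reduces the problem to one about entropy.

**LEMMA 1.** (i) *For every $\varepsilon>0$, $R(n,p)\le4\varepsilon^2+16H(\mathcal H_p^\beta,\varepsilon)/n$.*

(ii) *If $\mathcal H_p^\beta$ contains $M\ge4$ functions with norms at most $C\varepsilon$ and mutual distances at least $\varepsilon$, then $R(n,p)\ge c\min(\varepsilon^2,n^{-1}\log M)$.*

PROOF. (i) Let $\hat m$ minimize $V_f=\sum_i\{(Y_i-f(X_i))^2-\xi_i^2\}$ over the centers $f$ of a smallest cover. This is the least squares estimate over those centers. Since $|f-m|\le2$,
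$$\mathbf Ee^{-V_f/4}=\big[\mathbf Ee^{-(f-m)^2(X)/8}\big]^n\le e^{-n\|f-m\|^2/16}.$$
Summing over $f$ and using Jensen's inequality gives $\mathbf E[n\|\hat m-m\|^2/16-V_{\hat m}/4]\le H(\mathcal H_p^\beta,\varepsilon)$. Also $\mathbf EV_{\hat m}\le n\varepsilon^2$.

(ii) Multiply the functions by $a\le1$, where $a^2=c\min\{1,\log M/(n\varepsilon^2)\}$. The Kullback–Leibler divergences are then at most $(\log M)/4$, and Fano's inequality [18] applies. □

**THEOREM 1.** *For all $p\ge1$, $0<\varepsilon\le1$ and integers $k\ge1$,*
$$H(\mathcal H_p^\beta,\varepsilon)\le\exp(C\varepsilon^{-1/\gamma})\log2p,\tag{2.1}$$
$$H(\mathcal H_p^\beta,Ck^{-\beta}p^{-\gamma})\le(Ck)^p.\tag{2.2}$$

PROOF. See the Appendix. □

**THEOREM 2.** *Let $k\ge64$ and $1\le w\le p$ be integers. The hypothesis of Lemma* 1(ii) *holds with each of the following choices:*

(i) *$\varepsilon=ck^{-\beta}w^{-\gamma}$ and $\log M\ge(k/2)^w/16$;*

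(ii) *$\varepsilon=c(kw)^{-\beta}$ and $\log M\ge\frac14k^w\log\{2(p-w+1)\}$.*

PROOF. See the Appendix. □

We can now state the main result.

**THEOREM 3.** *Assume* (A) *and* (B). *For every $\beta>0$, $n\ge3$ and $p\ge1$,*
$$\frac c{\min(p,\log n)^{2\gamma}}+\frac c{\min(p,L)^{2\beta}}\ \le\ n^{2\beta/(2\beta+p)}R(n,p)\ \le\ \frac C{\min(p,L)^{2\gamma}}.\tag{2.3}$$
*In particular:*

(i) *If $\log p\le n^{1-\delta}$ for some $\delta>0$, then, with constants depending only on $\beta$ and $\delta$,*
$$R(n,p)\asymp\frac{n^{-2\beta/(2\beta+p)}}{\min(p,\log n)^{\min(2\beta,\ \beta+1)}}.$$

(ii) *If $\beta\le1$, the two sides of* (2.3) *are of the same order for all $n$ and $p$.*

(iii) *For every $\beta$, $R(n,p_n)\to0$ if and only if $\log p_n=o(n)$.*

PROOF. Use Lemma 1(i) and (2.1), choosing $\varepsilon$ so that $C\varepsilon^{-1/\gamma}=L/2$. For large $L$ this gives
$$R(n,p)\le CL^{-2\gamma}+16e^{L/2}/(e^L-e)\le CL^{-2\gamma}.\tag{2.4}$$
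For bounded $L$ the final bound holds because $R\le1$.

Now let $k=\lfloor c_0n^{1/(2\beta+p)}\rfloor$, with $c_0$ small. If $k=0$, then $n^{2\beta/(2\beta+p)}$ is bounded and (2.4) gives the upper bound in (2.3). If $k\ge1$, then (2.2) gives
$$R(n,p)\le Cn^{-2\beta/(2\beta+p)}(p^{-2\gamma}+2^{-p}),$$
which also suffices.

For the first term of the lower bound, apply Theorem 2(i) with $w=\min(p,\lceil\log n\rceil)$ and $k=\lceil64n^{1/(2\beta+w)}\rceil$. Lemma 1(ii) yields
$$R(n,p)\ge cn^{-2\beta/(2\beta+w)}w^{-2\gamma}.$$
Either $w=p$, or the power of $n$ is at least $e^{-2\beta}$, and the claim follows in both cases.

If $p\le4L$, the second term is at most a constant times the first. If $p>4L$, apply Theorem 2(ii) with $w=\lceil L\rceil\le p/2$ and $k=64$. Then $\log M\ge\frac14e^L\log p\ge cn$, so $R(n,p)\ge cL^{-2\beta}$.

Statement (i) follows because its hypothesis implies $L\ge(\delta/2)\log n$. Statement (ii) holds because $\gamma=\beta$ there. Statement (iii) holds because $L\to\infty$ exactly when $\log p_n=o(n)$. □

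Thus the factor hidden in Stone's rate is of order $p^{-2\gamma}$ for $p\le\log n$. Beyond that point the risk is of order $(\log n)^{-2\gamma}$, whether there are $\log n$ covariates or $e^{\sqrt n}$ of them. For $\beta=2$, the usual setting of kernel regression, this order is $(\log n)^{-3}$.

## 3. Some further results.

For a set $J$ of covariates, let $m_J=\mathbf E[m(X)\mid X(j),\ j\in J]$. The next theorem shows that an ordering by importance, with a decay rate free of $p$, always exists.

**THEOREM 4.** *Assume* (A). *For every $m\in\mathcal H_p^\beta$, the covariates can be numbered so that*
$$\|m-m_{\{1,\dots,d\}}\|\le C(\log2d)^{-\gamma}\qquad\text{for all }1\le d\le p.$$
*If $p\ge6d$, some $m\in\mathcal H_p^\beta$ has $\|m-m_J\|\ge c(\log2d)^{-\beta}$ whenever $|J|\le d$. The order is therefore exact for $\beta\le1$.*

PROOF. Fix $d<p$ and put $2\varepsilon=\min_{|J|\le d}\|m-m_J\|$, which we may suppose positive. Take a prime $q\ge p$. Evaluate the polynomials of degree at most $d$ over the field of $q$ elements at $p$ distinct points. This gives $q^{d+1}$ words $\sigma$, any two of which agree in at most $d$ places.

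On $[0,1]^{pq}$ define $f_\sigma(x)=m(x_{1,\sigma_1},\dots,x_{p,\sigma_p})$, a member of $\mathcal H_{pq}^\beta$. If $\sigma\ne\sigma'$ agree exactly on $J$, then
$$\|f_\sigma-f_{\sigma'}\|=\sqrt2\,\|m-m_J\|>2\varepsilon .$$
By (2.1),
$$(d+1)\log q\le\exp(C\varepsilon^{-1/\gamma})\log2pq\le3\exp(C\varepsilon^{-1/\gamma})\log q.$$
Hence $\varepsilon\le C(\log2d)^{-\gamma}$. Now list best sets of sizes $1,2,4,\dots$ in turn, omitting repeated covariates. The first $d$ entries include a best set of size at least $d/4$, which proves the first claim.

For the second, use the function (A.12) of the Appendix with $k=2$ and $2d\le2^w<4d$. Give each cell a function $x_j-1/2$ with its own $j>w$. Even after the first $w$ covariates are added to $J$, at least half the cells have their covariate outside $J$. The error is therefore at least $cw^{-\beta}$. □

When $p>\sqrt n$, we may replace each center in Lemma 1(i) by its best approximation using at most $\sqrt n$ covariates. By Theorem 4 this does not change the order of the upper bound in (2.3). So that bound is attained by least squares with selection among subsets of this size.

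Assumption (A) can be relaxed as follows.

(C) $X=W(Q_1(U_1),\dots,Q_p(U_p))^{\mathsf T}$, where $U$ has a density between $1/A$ and $A$ on $[0,1]^p$. The functions $Q_j$ are increasing, and their derivatives of orders $1,\dots,r+1$, as well as those of their inverses, are bounded by $A$. The absolute row sums of the matrices $W$ and $W^{-1}$ are at most $A$. Both $W$ and the $Q_j$ are known.

**THEOREM 5.** *Under* (C), *define the Hölder ball on the support of $X$ and the risk under the law of $X$. Then Theorem* 3 *holds with constants that depend also on $A$.*

PROOF. The map from $U$ to $X$ and its inverse act between convex sets of bounded diameter. Their derivatives of orders $1,\dots,r+1$ are bounded, uniformly in $p$, as multilinear maps for the maximum norm. By the chain rule, composition with either map carries the unit Hölder ball into a fixed multiple of the other. The two $L_2$ norms agree within a factor $\sqrt A$. Theorems 1 and 2 therefore transfer, and the proof of Lemma 1 is valid for any design. □

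EXAMPLE 1. Let the covariates be independent on $[0,1]$, with densities uniformly bounded below and uniformly bounded in $C^r$. Then (C) holds with $W$ the identity and $Q_j$ the quantile functions.

EXAMPLE 2. Let the covariates follow a causal, invertible ARMA recursion started at zero, with uniform innovations. Then $W$ and $W^{-1}$ are triangular Toeplitz matrices with absolutely summable coefficients, so (C) holds uniformly in $p$.

EXAMPLE 3. Continuity of the covariates cannot be dropped. As noted in [3], every function from $\{0,1\}^p$ to $[0,1]$ is 1-Lipschitz for the maximum norm. With independent fair binary covariates the model thus has $2^p$ free parameters, and uniform consistency requires $2^p=o(n)$.

## 4. Discussion.

The elbow at $\beta=1$ reflects two kinds of least favorable function. A bump filling a cell in $w$ dimensions rises within a layer of width $1/w$, so its height is about $w^{-\beta}$. A random superposition of waves varies on the longer scale $w^{-1/2}$, but its derivatives in the worst direction exceed their typical size by a factor $\sqrt w$. Its height can therefore be $w^{-(\beta+1)/2}$. For $\beta>1$, the bumps of the classical lower bound thus give the wrong order when $p$ is large.

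The choice of norm, which affects only constants when $p$ is fixed, is a real assumption here. The Euclidean Lipschitz ball is larger and behaves differently [4], and the conditions of [20] allow derivatives to grow exponentially with the dimension. Our results do not contradict either paper. They show that the number of covariates alone does not produce the curse.

One range is left unresolved. When $\beta>1$ and $\log p=n^{1-o(1)}$, the two sides of (2.3) can differ by a power of $L$. The same gap appears in Theorem 4. We also note that the estimate uses $\beta$ and searches a very large finite set. No claim is made about efficient computation, or about the cross-validated kernel estimate attaining these rates.

## APPENDIX

The proof of Theorem 1 rests on four lemmas. The first two bound an entropy at fixed accuracy on the discrete cube. The third transfers this bound to the solid cube in a form that can be iterated. The fourth prepares for higher smoothness.

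Say that a variable has *length* at most $t$ if it takes at most $e^t$ values. The first lemma combines descriptions of the rows and columns of an array into a description of the whole array. It matters that the errors add with coefficient one. The conditioning step in the proof is the device of Montanari [14] and Raghavendra and Tan [16].

**LEMMA A.1.** *Let $\theta,x,y$ be independent and finitely valued, let $|G(\theta,x,y)|\le1$, and put $e(A)=\mathbf E(G-\mathbf E[G\mid A,x,y])^2$. Suppose that $A_a(\theta,y)$ and $A'_a(\theta,x)$ have length at most $\rho e^a$, for $a=0,\dots,\ell-1$. Then there are functions $Z_k(\theta)$, of length at most $32\ell^6\rho^2e^k$, such that*
$$\sum_{k<\ell}e(Z_k)\le\sum_{a<\ell}e(A_a)+\sum_{b<\ell}e(A'_b)+1.$$

PROOF. Put $\eta=1/(32\ell^4)$. Starting from a constant $Z$, we refine $Z$ in stages $k=0,\dots,\ell-1$. Stage $k$ ends, with result $Z_k$, when the conditional mutual informations satisfy
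$$\mathbf E_{x,y}\,\mathrm{MI}\big(A_a(\theta,y);A'_b(\theta,x)\mid Z\big)\le\eta\qquad\text{for all }a+b\le k.\tag{A.1}$$
If a pair $(a,b)$ violates (A.1), choose $x^*$ for which the average over $y$ exceeds $\eta$, and append $A'_b(\theta,x^*)$ to $Z$. This lowers the Shannon entropy of $A_a(\theta,y)$ given $Z$, averaged over $y$, by more than $\eta$. The pair is therefore used at most $\rho e^a/\eta$ times in all, and each use adds at most $\rho e^b$ to the length. So $Z_k$ has length at most $\ell^2\rho^2e^k/\eta$.

Let $\Pi_kf=f-\mathbf E[f\mid Z_k,x,y]$ for $k<\ell$, let $\Pi_\ell=0$, and let $\Delta_k=\Pi_k-\Pi_{k+1}$. The $\Delta_k$ are mutually orthogonal projections. Put $\phi_a=\mathbf E[G\mid A_a,x,y]$ and $\psi_b=\mathbf E[G\mid A'_b,x,y]$, both bounded by one.

The inner product $\langle\Pi_k\phi_a,\Pi_k\psi_b\rangle$ is an average conditional covariance. By (A.1) and Pinsker's inequality, its absolute value is at most $\sqrt{2\eta}$ when $a+b\le k$. Hence $|\langle\Delta_k\phi_a,\Delta_k\psi_b\rangle|\le1/(2\ell^2)$ when $a+b=k$. The identity
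$$\|u-\phi\|^2+\|u-\psi\|^2=\|u\|^2+\|u-\phi-\psi\|^2-2\langle\phi,\psi\rangle$$
now gives, for $a+b=k$,
$$\|\Delta_kG\|^2\le\|\Delta_k(G-\phi_a)\|^2+\|\Delta_k(G-\psi_b)\|^2+\ell^{-2}.$$
Sum over all pairs with $a+b<\ell$. The left side becomes $\sum_k(k+1)\|\Delta_kG\|^2=\sum_ke(Z_k)$. Bessel's inequality bounds the right side as claimed. □

For $f$ on $\{0,1\}^N$, let $\nabla_if(x)$ be half the difference between $f(x)$ and its value after coordinate $i$ is flipped. With $\hat f(S)$ the Fourier–Walsh coefficients, put
$$\mathcal E(f)=\sum_i\|\nabla_if\|^2=\sum_S|S|\hat f(S)^2,\qquad \mathcal I(f)=\sum_i\mathbf E|\nabla_if|.$$
We use hypercontractivity in the following form [15]: the part of $f$ of degree at most $d$ has $L_2$ norm at most $3^{d/2}\|f\|_{4/3}$. In the next proof, the choice of influential coordinates follows [7], and the use of random partitions to reduce the degree follows [9].

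**LEMMA A.2.** *Let $K\ge1$ and $B\ge2$. Let $\Theta$ be a family of functions on $\{0,1\}^N$ with $|f|\le1$, $\mathcal E(f)\le K$, $\mathcal I(f)\le BK$ and mutual distances at least $1/16$. Then $\log|\Theta|\le B^{CK}\log2N$, with $C$ absolute.*

PROOF. Let $f=f_\theta$ be uniform on $\Theta$. Let $M$ be a power of two with $C_0K\le M<2C_0K$, where $C_0$ is a large constant.

*Step 1: cutting off high degrees.* Let $\chi(u)=(2u-1)_+^2$. Let $T$ be the noise operator that multiplies $\hat f(S)$ by $e^{-|S|/M}$. Put $g=\chi(T)f$, and let $G$ be $g$ truncated to $[-1,1]$. Then $g$ has degree at most $M$. Since $1-\chi(u)\le4(1-u)$,
$$\|f-G\|^2\le\|f-g\|^2\le4K/M.\tag{A.2}$$
The Bernstein polynomial $\chi_w$ of degree $w$ is within $1/w$ of $\chi$ on $[0,1]$, because $\chi'$ is 8-Lipschitz. Its coefficients have absolute sum at most $3^w$. Powers of $T$ are averaging operators commuting with each $\nabla_i$, so $g_w=\chi_w(T)f$ satisfies
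$$\|g-g_w\|\le1/w,\qquad|g_w|\le3^w,\qquad\mathcal I(g_w)\le3^wBK.\tag{A.3}$$

*Step 2: crude descriptions on a tree.* Assign the coordinates independently and uniformly to the $M$ leaves of a complete binary tree. In this step, norms also average over $\theta$ and the assignment, unless they are taken on a fiber.

Consider a node $v$ with $w=w(v)$ leaves below it, and let $N_v$ be its set of coordinates. A *fiber* at $v$ is obtained by fixing $\theta$ and the coordinates outside $N_v$. A *label* at $v$ is a function of these fixed quantities. Let $P_v$ project onto degree at most $3w$ in the coordinates $N_v$. A binomial variable of mean at most $w$ exceeds $3w$ with probability at most $e^{-w}$, so
$$\|g-P_vg\|\le e^{-w/2}\le1/w.$$

On each fiber let $a_i$ be the mean of $|\nabla_ig_w|$, and let $\bar a=\sum_{i\in N_v}a_i$. By (A.3), $\mathbf E\bar a\le3^wBw$. Put $s_w=\lceil B^3e^{21w}\rceil$. Let $J_v^0$ consist of the $s_w$ indices in $N_v$ with largest $a_i$, or all of $N_v$ if it has fewer elements. Write $E_J$ for averaging over the coordinates in $N_v\setminus J$. On the fiber, hypercontractivity gives
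$$\|(1-E_{J_v^0})P_vg_w\|^2\le\sum_{i\in N_v\setminus J_v^0}\|P_v\nabla_ig_w\|^2\le3^{7w/2}\sum_{i\in N_v\setminus J_v^0}a_i^{3/2}\le3^{7w/2}\,\bar a^{3/2}s_w^{-1/2}.$$
The left side is also at most $9^w$. A weighted geometric mean of the two bounds is $3^{3w}\bar as_w^{-1/3}$, whose expectation is at most $e^{-w}$. It follows that $\|(1-E_{J_v^0})g\|\le3/w$.

Let $J_v$ be the intersection of $J_v^0$ with the corresponding sets at all ancestors of $v$. It is a label at $v$. By Parseval's identity on fibers, the squared error for $J_v$ is at most that for $J_v^0$ plus the squared error at the parent. Therefore
$$\|(1-E_{J_v})g\|^2\le9w^{-2}(1+1/4+\cdots)=12w^{-2},$$
and $\|g-P_vE_{J_v}g_w\|\le6/w$.

On each fiber, $P_vE_{J_v}g_w$ lies in a ball of radius $3^w$ in a space that is determined by $J_v$ and has dimension at most $(s_w+1)^{3w}$. Round it to a $1/w$-net of that ball, and let the label $V_v$ be the index of the net point. There is an integer $1\le\sigma\le C\log B$ such that:

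- $V_v$ has length at most $(s_w+1)^{3w}\log(1+2w3^w)\le e^{\sigma w^2}$;
- given the set at the parent, $J_v$ has length at most $s_w\log(s_{2w}+1)\le e^{\sigma w}$.

For a label $A$, write $e(A)$ for the mean squared error of the best prediction of $G$ from $A$ and all $N$ coordinates. Let $\delta_v=e(J_v,V_v)$, which depends on the assignment. Truncating the net point to $[-1,1]$ shows that $\mathbf E\delta_v\le49/w^2$. As there are fewer than $2M$ nodes, we can fix an assignment for which
$$\sum_vw(v)^2\delta_v\le98M.\tag{A.4}$$

*Step 3: combining the descriptions.* Let $e_v(t)$ be the minimum of $e(J_v,A)$ over labels $A$ at $v$ of length at most $e^t$. This function is nonincreasing, is at most one, and is at most $\delta_v$ for $t\ge\sigma w^2$. Define
$$\ell_w=\sigma w^2,\qquad t_1=\sigma,\qquad t_{2w}=2t_w+\log(128\ell_{2w}^6),\qquad\Phi_v=\sum_{0\le k<\ell_w}e_v(t_w+k).$$
Summing the increments of $t_w/w$ shows that $\sigma w\le t_w\le C\sigma w$.

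Let $v$ have children $v'$ and $v''$, with $w$ leaves each. Condition on $J_v$ and the coordinates outside $N_v$. Then $\theta$, the coordinates $x$ in $N_{v'}$ and the coordinates $y$ in $N_{v''}$ remain independent. The set $J_{v'}$, together with a label attaining $e_{v'}(t_w+a)$, is a function of $(\theta,y)$ of length at most $2e^{t_w+a}$. The symmetric statement holds for $v''$.

Apply Lemma A.1 with $\rho=2e^{t_w}$ and $\ell=\ell_{2w}$, and average over the conditioning. The resulting labels at $v$ have length at most $e^{t_{2w}+k}$. The terms with $a\ge\ell_w$ are bounded by $\delta_{v'}$ or $\delta_{v''}$, so
$$\Phi_v\le\Phi_{v'}+\Phi_{v''}+4\sigma w^2(\delta_{v'}+\delta_{v''})+1.$$
At a leaf $\Phi_v\le\sigma$. By (A.4), the root $o$ therefore has $\Phi_o\le400\sigma M$.

Take $k=\lceil C_0\sigma M\rceil$. If $k<\ell_M$, monotonicity gives $e_o(t_M+k)\le400/C_0$. Otherwise $e_o(t_M+k)\le\delta_o\le98/M$. For large $C_0$, (A.2) now shows that $f_\theta$ can be predicted with mean squared error at most $2^{-11}$ from a function of $\theta$ of length at most
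$$s_M\log(N+1)+e^{t_M+k}\le B^{CK}\log2N.$$
At least half the members of $\Theta$ lie at distance less than $1/32$ from their prediction. No two of these share a prediction, and the lemma follows. □

We pass to $[0,1]^N$ through binary digits. Lipschitz constants refer to the maximum norm, so that $\sum_j|\partial_jf|\le\mathrm{Lip}(f)$ almost everywhere. Let $\nabla_{jl}$ be the half difference for digit $l$ of coordinate $j$. Flipping this digit keeps the coordinate in a dyadic interval of length $2^{1-l}$. Integrating $|\partial_jf|$ over that interval gives
$$\mathbf E|\nabla_{jl}f|\le2^{-l}\mathbf E|\partial_jf|,\qquad\|\nabla_{jl}f\|\le2^{-l}\|\partial_jf\|.$$
Define $\mathcal I$ and $\mathcal E$ by summing over all digits, and $\mathcal E_q$ by summing over $l\le q$. Let $f^{(q)}$ be the conditional expectation of $f$ given the digits with $l\le q$. Then
$$\mathcal I(f)\le\mathbf E\sum_j|\partial_jf|,\qquad\mathcal E(f)\le\sum_j\|\partial_jf\|^2,\qquad\|f-f^{(q)}\|\le2^{-q}\,\mathrm{Lip}(f).\tag{A.5}$$
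Since $(a-b)^2\le2\big|a|a|-b|b|\big|$, we also have
$$\mathcal E(f)\le\mathcal I(f|f|)\le2\|f\|\,\mathrm{Lip}(f).\tag{A.6}$$
The next proof uses Maz'ya's decomposition by levels [12].

**LEMMA A.3.** *For $0<\tau\le1$ there is $C=C(\tau)$ with the following property. Let $K,\Lambda\ge1$ and $q=\lceil C\log2\Lambda\rceil$. If every member of a family $\mathcal G$ on $[0,1]^N$ satisfies $\|g\|\le1$, $\mathrm{Lip}(g)\le\Lambda$ and $\mathcal E_q(g)\le K$, then*
$$H(\mathcal G,1/2)\le\exp(C'K^{1-\tau}\Lambda^\tau)\log2N,$$
*where $C'$ depends only on $\tau$.*

PROOF. By (A.6) we may suppose $K\le2\Lambda$. Note that $|g|\le2\Lambda$. Let $[g]_a$ be the truncation of $g$ to $[-a,a]$, and write
$$g=\sum_{k=0}^{\lceil\log_22\Lambda\rceil}g_k,\qquad g_0=[g]_1,\qquad g_k=[g]_{2^k}-[g]_{2^{k-1}}.$$
Fix $k$ and let $h=2^{-k}g_k$, so that $|h|\le1$. By Chebyshev's inequality, the gradient of $h$ vanishes outside a set of measure at most $4^{1-k}$. With $K'=K^{1-\tau/2}\Lambda^{\tau/2}$, it follows that
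$$\mathcal I(h)\le4\Lambda8^{-k},\qquad\mathcal E_q(h)\le\min\{4^{-k}K,\mathcal I(h)\}\le4K'2^{-(2+\tau/2)k}.$$

Let $t=\lceil C_12^{(2+\tau/2)k}\rceil$, where $C_1$ depends on $\tau$. On $[0,1]^{Nt}$ define
$$F_h(x^1,\dots,x^t)=\exp\big[i\{h(x^1)+\cdots+h(x^t)\}\big].$$
Its real and imaginary parts are bounded by one and have $\mathcal E_q\le CK'$ and $\mathcal I\le C\Lambda$. Their Lipschitz constants are at most $t\Lambda\le C\Lambda^4$. If the constant defining $q$ is large, (A.5) puts each part within $1/8$ of its projection on the first $q$ digits.

Apply Lemma A.2 to maximal $1/16$-separated sets of these projections. This splits the functions $F_h$ into groups of diameter at most one. The logarithm of the number of groups is at most
$$2(2+\Lambda/K')^{CK'}\log(2Ntq).\tag{A.7}$$

Suppose that $F_h$ and $F_{h'}$ are in the same group, and let $V=h-h'$. Then $|\mathbf Ee^{iV}|^t\ge1/2$. If $V'$ is an independent copy of $V$, then $|V-V'|\le4$, so
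$$|\mathbf Ee^{iV}|^2=\mathbf E\cos(V-V')\le1-\mathrm{Var}(V)/5.$$
Hence $\mathrm{Var}(V)\le7/t$. The group thus determines $g_k-\mathbf Eg_k$ within $(7/C_1)^{1/2}2^{-\tau k/4}$. Choose $C_1$ so that these errors sum to at most $1/8$. Rounding $\mathbf Eg$ to within $1/8$ then gives a cover of radius $1/4$.

Finally, sum (A.7) over $k$. We have $K'\log(2+\Lambda/K')\le CK^{1-\tau}\Lambda^\tau$, and the remaining powers of $\log2\Lambda$ are absorbed in the exponential. □

We shall iterate this lemma using the elementary inequality
$$H(\mathcal A,\varepsilon/2)\le H(\mathcal A,\varepsilon)+\sup_{f\in\mathcal A}H\big(\{(g-f)/\varepsilon:g\in\mathcal A,\ \|g-f\|\le\varepsilon\},\,1/2\big).\tag{A.8}$$
For $\mathcal A=\mathcal H_N^1$, Lemma A.3 applies to the last term with $\Lambda=2/\varepsilon$ and, by (A.6), $K=2\Lambda$. Starting from $H(\mathcal H_N^1,1)=0$, we obtain
$$H(\mathcal H_N^1,\varepsilon)\le e^{C/\varepsilon}\log2N,\qquad0<\varepsilon\le1.\tag{A.9}$$

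For higher smoothness, let $U$ be the average of three independent uniform points of $[0,1]^p$, and define
$$S_\delta h(x)=\mathbf Eh\big((1-\delta)x+\delta U\big),\qquad0\le\delta\le1.$$
Let $\mathcal P_s$ be the set of laws of convex combinations of $s$ independent uniform variables on $[0,1]$. For $\nu\in\mathcal P_s$, a function in $L_2(\nu^p)$ lifts to a function of $sp$ uniform variables, with the same norm and no larger Lipschitz constant. In particular, (A.9) holds for $\mathcal H^1_p$ in $L_2(\nu^p)$, with $N=sp$.

**LEMMA A.4.** *Let $\nu\in\mathcal P_s$, $0<\delta\le1$, $R\ge1$ and $0<\tau\le1$. In $L_2(\nu^p)$,*
$$H(S_\delta\mathcal H_p^1,\ \delta^2/R)\le\exp(Cs\delta^{-2}R^\tau)\log2p,$$
*where $C$ depends only on $\tau$.*

PROOF. Let $\nu'\in\mathcal P_{s+3}$ be the law of a coordinate of $(1-\delta)x+\delta U$ when $x$ has law $\nu^p$. Below, $g$ is measured in $L_2(\nu'^p)$, while $u=S_\delta g$ is measured in $L_2(\nu^p)$ and identified with its lift.

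Put $\Lambda=2R/\delta^2$, and take $q$ from Lemma A.3 with exponent $\tau/2$. Let $\mathcal N=\sum_{j\le sp,\ l\le q}\nabla_{jl}$, so that $\langle u,\mathcal Nu\rangle=\mathcal E_q(u)$. We claim that, for $\kappa=c\min\{\delta^2,1/(sq)\}$,
$$\langle u,e^{\kappa\mathcal N}u\rangle\le\|g\|^2.\tag{A.10}$$

Suppose first that $p=1$. The density of $U$ is continuously differentiable and vanishes quadratically at the endpoints, so it has finite Fisher information. Differentiating under the integral and using the Cauchy–Schwarz inequality gives
$$\delta^2u'(x)^2\le C\,\mathrm{Var}\,g((1-\delta)x+\delta U).$$
Averaging over $x$ yields $\delta^2\|u'\|^2\le C(\|g\|^2-\|u\|^2)$. Also $0\le\mathcal N\le sq$, and $\mathcal E_q(u)\le\|u'\|^2$ by (A.5). Therefore
$$\langle u,e^{\kappa\mathcal N}u\rangle\le\|u\|^2+2\kappa\|u'\|^2\le\|g\|^2.$$
Thus $g\mapsto e^{\kappa\mathcal N/2}u$ is a contraction between Hilbert spaces. For general $p$ the same map is its $p$-fold tensor power, which proves (A.10).

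By (A.9), split $\mathcal H_p^1$ into pieces of diameter at most $\delta^2$ in $L_2(\nu'^p)$. The logarithm of their number is at most $e^{C/\delta^2}\log\{2(s+3)p\}$. The image of a piece under $S_\delta$ also has diameter at most $\delta^2$.

Let $g$ be the difference of two members of one piece, and suppose that $\|u\|\le\varepsilon$, where $\delta^2/R\le\varepsilon\le\delta^2$. The inequality $y\le2\log R+R^{-2}e^y$ and (A.10) give
$$\kappa\mathcal E_q(u)\le\varepsilon^2(1+2\log R).$$
Since $q\le C\delta^{-2}\log2R$, the function $u/\varepsilon$ satisfies the hypotheses of Lemma A.3 with the above $\Lambda$ and with $K=Cs\delta^{-2}\log^22R$. Moreover,
$$K^{1-\tau/2}\Lambda^{\tau/2}\le Cs\delta^{-2}R^\tau .$$
Apply (A.8) at most $1+\log_2R$ times to the image of each piece. □

**PROOF OF THEOREM 1.** For $\beta=1$, (2.1) is (A.9). For $\beta<1$ and $0<\delta\le1$, the function
$$\tilde m(x)=\min_y\{m(y)+\delta^{\beta-1}|x-y|_\infty\}$$
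is uniformly within $\delta^\beta$ of $m$, and $\delta^{1-\beta}\tilde m\in\mathcal H_p^1$. Using (A.9) at radius $\delta$ gives a cover of $\mathcal H_p^\beta$ of radius $2\delta^\beta$, and (2.1) follows.

Now let $\beta>1$. For $\delta\le1/(r+1)$, put
$$T_\delta=\sum_{i=1}^{r+1}(-1)^{i+1}\binom{r+1}iS_{i\delta}.$$
Up to sign, $m-T_\delta m$ is the $(r+1)$st difference of $t\mapsto S_tm$ at zero, with step $\delta$. Since $|U-x|_\infty\le1$, the function $t\mapsto S_tm(x)$ has bounded Hölder norm of order $\beta$. For $|v|_\infty\le1$, the function
$$t\mapsto DS_tm(x)[v]=(1-t)\,\mathbf E\,Dm(x+t(U-x))[v]$$
has bounded Hölder norm of order $\beta-1$. Hence
$$m-T_\delta m\in C\delta^{\beta-1}\mathcal H_p^1.$$

Fix an integer $J\ge0$ and let $\delta_j=2^{j-J}/(r+1)$ for $0\le j\le J$. Put $h_j=m-T_{\delta_j}m$ and $h_{J+1}=m$. Telescoping gives
$$m=h_0+\sum_{j=0}^JT_{\delta_0}\cdots T_{\delta_j}h_{j+1},\qquad h_{j+1}\in C\delta_j^{\beta-1}\mathcal H_p^1.\tag{A.11}$$
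By (A.9), the functions $h_0$ are covered at radius $\delta_0^{\beta+1}$ with entropy at most $\exp(C\delta_0^{-2})\log2p$.

The $j$th summand in (A.11) is a linear combination of $(r+1)^{j+1}$ terms
$$S_{t_0}\cdots S_{t_j}h_{j+1},\qquad \delta_j\le t_j\le(r+1)\delta_j,$$
whose coefficients have absolute sum at most $2^{(r+1)(j+1)}$. By Jensen's inequality, $S_{t_0}\cdots S_{t_{j-1}}$ is a contraction from $L_2(\nu^p)$ to $L_2([0,1]^p)$ for some $\nu\in\mathcal P_{3j+1}$.

Cover the functions $S_{t_j}h_{j+1}$ in $L_2(\nu^p)$ at radius $\delta_0^{\beta+1}2^{-(r+2)(j+1)}$. Lemma A.4 does this with $R=C_2^{j+1}$, where $C_2$ depends only on $\beta$. Choose $\tau$ so that $C_2^\tau\le2$. The entropy of each such cover is at most
$$\exp\{C(3j+1)4^{-j}2^{j+1}\delta_0^{-2}\}\log2p\le\exp(C\delta_0^{-2})\log2p.$$
There are at most $(J+1)(r+1)^{J+1}\le\exp(C\delta_0^{-2})$ terms in all, and their weighted errors sum to at most $\delta_0^{\beta+1}$. Thus
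$$H(\mathcal H_p^\beta,4\delta_0^{\beta+1})\le\exp(C\delta_0^{-2})\log2p.$$
As $J$ is arbitrary and $2\gamma=\beta+1$, this proves (2.1).

For (2.2), we may take $k$ to be a power of two. Divide the cube into $k^p$ cells, and on each cell subtract from $m$ its Taylor polynomial of degree $r$ at a corner. After rescaling the cell to the unit cube, the remainder lies in $k^{-\beta}\mathcal H_p^\beta$. By (2.1) with $\varepsilon=p^{-\gamma}$, the remainders are covered at radius $k^{-\beta}p^{-\gamma}$ with entropy at most $C^p$ per cell.

The polynomials are described successively, in the manner of Kolmogorov and Tikhomirov [10]. They lie in a space of dimension at most $(p+1)^r$. On a dyadic cell of side $h$, the Taylor polynomial is uniformly within $h^\beta$ of $m$. If it is known uniformly within $h^\beta$, then the polynomial of a subcell is known there within $3h^\beta$. A volume comparison shows that improving this to $(h/2)^\beta$ adds at most $C(p+1)^r$ to the entropy. The same bound covers the start at $h=1$.

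At side $1/k$, a last refinement to accuracy $k^{-\beta}p^{-\gamma}$ adds $C(p+1)^r\log2p$ per cell. Fewer than $2k^p$ cells are involved, so (2.2) follows. □

**PROOF OF THEOREM 2.** By the mean value theorem, a smooth function belongs to $\mathcal H_p^\beta$ if, for some $h\le1$, it satisfies $|D^lm|\le h^{\beta-l}/2$ for $0\le l\le r+1$. We use this criterion in both parts.

*Part* (ii). On $[0,1]^w$, put
$$S(u)=\sum_{j\le w}\big(e^{-16wu_j}+e^{-16w(1-u_j)}\big).$$
Then $|D^lS|\le(16w)^lS$, $\mathbf ES\le1/8$, and $S\ge1$ on the boundary. Let $b=\psi(S)$, where $\psi$ is smooth, takes values in $[0,1]$, equals one on $[0,1/4]$ and vanishes on $[1/2,\infty)$. The function $b$ extends smoothly by zero outside the cube, satisfies $|D^lb|\le Cw^l$ for $l\le r+1$, and equals one on at least half the cube. For small $c$, the criterion with $h=1/(kw)$ shows that $\mathcal H_p^\beta$ contains every function
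$$m(x)=c(kw)^{-\beta}\sum_{z\in\{0,\dots,k-1\}^w}b\big(k(x_1,\dots,x_w)-z\big)\,\phi_z(x),\tag{A.12}$$
where each $\phi_z$ is $\pm1/2$, or $\pm(x_j-1/2)$ for some $j>w$.

There are $q=2(p-w+1)$ choices for each $\phi_z$, at mutual distances at least $1/\sqrt6$. With $N=k^w$, a Hamming ball of radius $N/8$ in $\{1,\dots,q\}^N$ has at most $2^{0.55N}q^{N/8}\le q^{3N/4}$ points. So there are at least $q^{N/4}$ assignments, any two of which differ on at least $N/8$ cells. This proves (ii). It also proves (i) when $\beta\le1$.

*Part* (i), *$\beta>1$.* Distances in $\mathbb R^w$ are Euclidean in the rest of the proof. Let $Z$ be the smooth centered Gaussian field on $\mathbb R^w$ with covariance $\exp(-|x-y|^2/2)$. Its derivatives are of order $\sqrt w$ in the worst direction at a typical point, but they can be larger at exceptional points. We remove those points by a cutoff whose derivatives are bounded independently of $w$ and $k$. The exceptional set is sorted into isolated clusters of increasing size, an idea taken from Gács [8].

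Differentiating the covariance shows that, for unit vectors $u,v$ and $l,l'\le r+1$,
$$|\mathrm{Cov}(\partial_u^lZ(x),\partial_v^{l'}Z(y))|\le Ce^{-|x-y|^2/4}.\tag{A.13}$$
It also shows that $(x,u)\mapsto\partial_u^lZ(x)$ is $C$-Lipschitz in mean square. Let
$$Z^*(z)=\sup\{|\partial_u^lZ(x)|:\ |x-z|\le1,\ |u|=1,\ 0\le l\le r+1\}.$$
The index set has covering numbers at most $(C/\varepsilon)^{2w}$, so Dudley's entropy bound [1] gives $\mathbf EZ^*(z)\le C\sqrt w$.

For a large constant $A$, let $\mathcal B_0$ be the set of $x\in[0,k]^w$ at which $|\partial_u^lZ(x)|\ge A\sqrt w$ for some unit vector $u$ and some $l\le r+1$. With $R_j=20^j$, define
$$\mathcal B_{j+1}=\{x\in\mathcal B_j:\ R_j<|x-y|\le4R_j\text{ for some }y\in\mathcal B_j\}.$$
These sets are eventually empty. Choose a maximal subset $\mathcal C_j$ of $\mathcal B_j\setminus\mathcal B_{j+1}$ with mutual distances greater than $R_j$. By the definition of $\mathcal B_{j+1}$, these distances in fact exceed $4R_j$.

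Let $\omega$ be smooth, with values in $[0,1]$, equal to one on $[0,2]$ and to zero on $[3,\infty)$. Put
$$\zeta(x)=\prod_j\Big\{1-\sum_{z\in\mathcal C_j}\omega\big(|x-z|^2/R_j^2\big)\Big\}.$$
The summands in the $j$th factor have disjoint supports. The derivatives of that factor of orders $1,\dots,r+1$ along unit vectors are therefore at most $C/R_j$. As $\sum_j1/R_j<\infty$, Leibniz's rule bounds those of $\zeta$ by $C$. Every point of $\mathcal B_0$ is within $R_j$ of $\mathcal C_j$ for some $j$, so $\zeta$ vanishes near $\mathcal B_0$. Consequently
$$|\partial_u^l(\zeta Z)|\le CA\sqrt w\quad\text{on }[0,k]^w,\qquad|u|=1,\quad l\le r+1.\tag{A.14}$$

We next show that the cutoff removes little. To each $x\in\mathcal B_j$ attach a set of $2^j$ points of $\mathcal B_0$, as follows. At level zero the set is $\{x\}$. At level $j+1$ it is the union of the level $j$ sets of $x$ and of a point $y$ from the definition of $\mathcal B_{j+1}$. A level $j$ set lies within $4\sum_{i<j}R_i<R_j/4$ of its base point. The two halves of a level $j+1$ set are thus more than $R_j/2$ apart. Seen from any point of a level $j$ set, the other points fall into groups indexed by $i<j$, with $2^i$ points in group $i$, all at distance more than $R_i/2$.

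Fix $x_0$ and a maximal 1-separated subset of $\mathbb R^w$. A ball of radius $\rho$ contains at most $(2\rho+1)^w$ points of this net. Suppose that $\mathcal B_j$ has a point within $2R_j$ of $x_0$, and round its attached set to net points $z_1,\dots,z_{2^j}$. Then $Z^*(z_a)\ge A\sqrt w$ for every $a$.

There are at most $(7R_j)^w$ choices for the rounded base point. For each $i<j$, the construction introduces $2^{j-1-i}$ new points, each with at most $(13R_i)^w$ choices. The logarithm of the number of possible configurations is therefore at most
$$w\log(7R_j)+w\sum_{i<j}2^{j-1-i}\log(13R_i)\le C2^jw.$$

For a fixed configuration, $\sum_aZ^*(z_a)$ is the supremum of a centered Gaussian process, and its mean is at most $C2^j\sqrt w$. By (A.13) and the separation just described, the variance of that process is at most
$$C2^j\Big[1+\sum_{i\ge0}2^i\exp\{-(R_i/2-4)_+^2/4\}\Big]\le C2^j.$$
The Borell–TIS inequality [1] says that such a supremum exceeds its mean by $t$ with probability at most $\exp(-t^2/2\sigma^2)$, where $\sigma^2$ is the largest variance. For large $A$, summing over configurations and levels gives
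$$\mathbf P\{\mathrm{dist}(x_0,\mathcal B_j)<2R_j\text{ for some }j\}\le\sum_{j\ge0}\exp(-cA^22^jw).$$
Outside this event, $\zeta(x_0)=1$.

Take norms under the uniform distribution on $[0,k]^w$. Since $\mathbf EZ(x_0)^4=3$, the Cauchy–Schwarz and Markov inequalities allow us to fix $A$, depending only on $\beta$, so that with probability at least $1/2$,
$$\|Z\|\le2\quad\text{and}\quad\|Z-\zeta Z\|\le1/8.\tag{A.15}$$

It remains to count well separated paths. The variable $\|Z\|^2$ is distributed as $\sum_i\lambda_i\eta_i^2$, with independent standard normal $\eta_i$, where
$$\sum_i\lambda_i=1,\qquad\sum_i\lambda_i^2=k^{-2w}\iint_{[0,k]^{2w}}e^{-|x-y|^2}\,dx\,dy\le(2/k)^w.$$
Such a sum falls $t$ below its mean with probability at most $\exp(-t^2/4\sum\lambda_i^2)$ (Laurent and Massart [11], Lemma 1). Hence
$$\mathbf P(\|Z\|\le1/2)\le\exp\{-(k/2)^w/8\}.$$
By Anderson's inequality [2], no translate of this ball has larger probability. We can therefore choose
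$$M\ge\tfrac12\exp\{(k/2)^w/8\}$$
paths that satisfy (A.15) and are more than $1/2$ apart. The corresponding functions $\zeta Z$ have norms at most 2 and mutual distances at least $1/4$. Since $k\ge64$, we have $\log M\ge(k/2)^w/16\ge2$.

Finally, for each chosen path set
$$m(x)=cw^{-1/2}(k\sqrt w)^{-\beta}\,(\zeta Z)(kx_1,\dots,kx_w).$$
A vector in $\mathbb R^w$ of maximum norm one has length at most $\sqrt w$. By (A.14) and polarization, $|D^lm|\le Cc(k\sqrt w)^{l-\beta}$ for $l\le r+1$. For small $c$, the criterion with $h=1/(k\sqrt w)$ gives $m\in\mathcal H_p^\beta$. The multiplier equals $ck^{-\beta}w^{-(\beta+1)/2}=ck^{-\beta}w^{-\gamma}$, which proves (i). □
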